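# The stochastic online knapsack problem with time-varying incremental capacity: the optimal regret of regular instances up to constant factors

Claude

*Autonomous unpublished manuscript*

**Abstract** We study an online knapsack problem with $m$ resources whose capacity is delivered over $T$ periods. Requests and deliveries are independent across periods and have known distributions, which may change from one period to the next. We determine the optimal regret against the hindsight optimum, up to constant factors, for every sufficiently long regular instance. Regularity means bounded and nondegenerate fluctuations, scarce capacity, and quadratic growth of the dual function at the prices of the fluid relaxation. The regret is of the order of the number of dyadic time intervals $Q$ over which these prices fall by at least $|Q|^{-1/2}$. For regular instances, this formula yields the worst-case regret $\Theta(M\log(T/M^3))$ for $M\le T^{1/3}/8$ deliveries and identifies the price curves that allow logarithmic regret. For stationary regular instances, it gives the regret $\Theta(\log T+\Delta^{1/3})$ when the horizon is known only up to $\Delta$ periods.

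**Keywords** Online optimization · Knapsack problems · Dynamic capacity · Average case analysis · Regret

## 1 Introduction

This paper is about a knapsack that is filled while its capacity is still being delivered. Each of $T$ periods brings some new capacity and a few requests. Every request has a value and a weight and must be accepted or rejected on the spot. Unused capacity carries over, but capacity that has not yet arrived cannot be used.

Thielen et al. (2016) introduced this problem for constant increments, motivated by the sale of timber and by one-way trading with growing funds. They showed that the competitive ratio grows at least linearly in $T$ unless accepted requests may be removed. Among the directions they proposed are an average case analysis and increments that vary over time.

We take up both directions together and ask how the timing of supply determines the cost of not knowing the future. A producer with a small reserve has to react sharply to every surge in demand. A producer with a large reserve carries stock from times when it is valuable to times when it is cheap. We quantify this conflict in terms of regret.

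**Definition 1** (*Regret*) Let ALG be the value obtained by a possibly randomized online algorithm. Let OPT be the largest value of a feasible set of requests chosen in hindsight. The *regret* of the algorithm is $\mathbb E\,\mathrm{OPT}-\mathbb E\,\mathrm{ALG}$. The *optimal regret* $R$ is the infimum of the regret over all online algorithms.

### 1.1 Previous work

The average case analysis of the online knapsack problem with static capacity goes back to Marchetti-Spaccamela and Vercellis (1995). Lueker (1998) showed that the optimal regret is $\Theta(\log T)$ for suitably smooth distributions. For several resources and under second-order growth conditions, Li and Ye (2022) obtained nearly logarithmic regret, and Bray (2025) obtained matching logarithmic bounds. Other distributions behave differently. Finitely many request types allow bounded regret (Arlotto and Gurvich 2019; Vera and Banerjee 2021), while gaps or vanishing densities can increase the regret (Besbes et al. 2022; Zhang 2026).

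The closest work on growing capacity is that of Chen et al. (2026). They study several resources with identically distributed periods and an unknown distribution. They prove regret $\tilde O(\sqrt T)$ for bounded distributions and $O(\log^2T)$ for continuous nondegenerate ones, by first accumulating a reserve and then spending it. We assume that the distributions are known, but we do not require supply or demand to be stationary. Losses of cube-root order are familiar from dynamic pricing in queues (Kim and Randhawa 2018). We know of no earlier result that gives the order of the optimal regret for a general supply schedule.

Some of our tools come from elsewhere. Splitting the regret into one-period losses of the hindsight optimum follows Vera and Banerjee (2021) and Bray (2025). Our dyadic count is an adaptive partition in the sense of Birman and Solomyak (1967), and related adaptive rates occur in isotonic regression (Chatterjee et al. 2015). The rounding step in the appendix is the argument of Bárány and Grinberg (1981).

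### 1.2 Our contribution

The fluid relaxation imposes the capacity constraints only in expectation. It assigns a price to each resource in each period, and since capacity can be stored, these prices never rise. Let $N$ be the number of dyadic time intervals $Q$ over which the sum of the prices falls by at least $|Q|^{-1/2}$.

Our main result, Theorem 1, states that
$$R=\Theta(N)$$
for every sufficiently long instance that is regular in the sense of Definition 3. The constants depend only on the number of resources and the regularity parameter. Deliveries may be random, and their expected sizes may vary abruptly.

The lower bound holds for each individual instance. Thus, among regular instances, the price path alone determines the order of the regret. For example, delivering capacity earlier gains at most a constant factor unless it changes the fluid prices. Table 1 lists some consequences, including the familiar logarithmic rate for comparison.

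**Table 1** Optimal regret of regular instances for large $T$

| Setting | Regret |
|---|---|
| Any regular instance | $\Theta(N)$ |
| Worst case with $M\le T^{1/3}/8$ deliveries | $\Theta(M\log(T/M^3))$ |
| Fixed price curve with finitely many values | $\Theta(\log T)$ |
| Any other fixed curve with derivative zero almost everywhere | $\omega(\log T)$ and $o(T^{1/3})$ |
| All remaining fixed curves | $\Theta(T^{1/3})$ |
| Stationary instance, worst horizon among the last $\Delta$ periods | $\Theta(\log T+\Delta^{1/3})$ |

The main difficulty is the lower bound. The hindsight optimum also falls short of the fluid value, so a comparison with that value is not enough. We show instead that an algorithm close to the fluid value has to follow the fluid plan, and that the hindsight prices often disagree with this plan. With several resources, the hindsight prices may depend strongly on the very request under consideration. We remove this dependence by giving the offline solution a bounded random amount of extra capacity.

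Section 2 states the model and the main theorem. Section 3 proves the lower bound, and Sect. 4 gives a matching algorithm. Sections 5 and 6 derive the remaining entries of Table 1, and Sect. 7 lists open questions.

## 2 Problem definition

There are $m$ resources and $T$ periods. Period $t$ reveals an increment $k_t\in\mathbb R^m_+$ and a finite set of requests $(v,w)$ with $v\ge0$ and $w\in\mathbb R^m_+$. The data of different periods are independent, and their distributions are known. Within a period, any dependence is allowed.

Let $V_t$ and $W_t$ be the total value and weight accepted in period $t$. The *free capacity* $I_t=\sum_{i\le t}(k_i-W_i)$ must be nonnegative for all $t$. Vector inequalities are coordinatewise, superscripts denote coordinates, and $\mathbf 1$ is the all-ones vector. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the sum norm.

Put $\bar k_t=\mathbb Ek_t$. For a price vector $q\in\mathbb R^m$, define
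$$D_t(q)=\sum_{v>q\cdot w}w,\qquad d_t(q)=\mathbb ED_t(q),\qquad H_t(q)=\mathbb E\sum(v-q\cdot w)^+,$$
where the sums run over the requests of period $t$. The function $H_t$ is convex, and $-d_t(q)$ is a subgradient at $q$.

**Definition 2** (*Fluid prices*) For vectors $p_1\ge\dots\ge p_T\ge p_{T+1}=0$, put
$$r_t=d_t(p_t),\qquad S_t=\sum_{i\le t}(\bar k_i-r_i).$$
The $p_t$ are *fluid prices* if $S_t\ge0$ and $(p_t-p_{t+1})\cdot S_t=0$ for all $t\le T$. The *fluid value* is $\mathrm{FLU}=\sum_t\big(H_t(p_t)+p_t\cdot\bar k_t\big)$.

These are the optimality conditions for the dual of the fluid relaxation. We also write
$$B_t(q)=H_t(q)-H_t(p_t)+r_t\cdot(q-p_t)\ge0 .$$

**Definition 3** (*Regular instance*) Let $0<\gamma\le1/2$. An instance is *$\gamma$-regular* if it has fluid prices and the following conditions hold for all $t$.

- **(R1)** Period $t$ has at most $1/\gamma$ requests, of total value at most $1/\gamma$ and total weight at most $\mathbf 1$. Moreover, $-\mathbf 1\le k_t-\bar k_t\le\mathbf 1$.
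- **(R2)** $\gamma\le|p_t|_1\le1$.
- **(R3)** On the ball $|q-p_t|\le\gamma$, the function $H_t$ is differentiable and $\gamma|q-p_t|^2\le B_t(q)\le|q-p_t|^2/\gamma$.
- **(R4)** $\operatorname{Var}\big(D^j_t(p_t)-k^j_t\big)\ge\gamma$ for every resource $j$.

The bounds equal to one fix the units of weight and money. No upper bound is imposed on $\bar k_t$, so static capacity is included.

For example, suppose that each period has one request, independent of $k_t$, and that the eigenvalues of $\mathbb Eww^{\top}$ are bounded away from zero. Then (R3) and (R4) hold if the conditional density of $v$ given $w$ is bounded above, and is bounded away from zero within a fixed distance of $p_t\cdot w$.

For any nonincreasing nonnegative sequence $(q_t)$ with $q_{T+1}=0$, summation by parts gives
$$\sum_t\big(H_t(q_t)+q_t\cdot\bar k_t\big)=\mathrm{FLU}+\sum_tB_t(q_t)+\sum_t(q_t-q_{t+1})\cdot S_t. \tag{1}$$
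Hence the fluid prices of a regular instance are the unique minimizer of the left side.

Let $J=\lceil\log_2T\rceil$. A *dyadic interval* is a set $\{(i-1)n+1,\dots,in\}\subseteq\{1,\dots,2^J\}$, where $n$ is a power of two. These intervals form a binary tree under inclusion. Put
$$\mu_t=|p_t-p_{t+1}|_1,\qquad \mu(Q)=\sum_{t\in Q}\mu_t,$$
with $\mu_t=0$ for $t>T$.

**Definition 4** (*Active intervals*) A dyadic interval $Q$ is *active* if $\mu(Q)^2|Q|\ge1$. The number of active intervals is denoted by $N$.

**Theorem 1** *For all $m$ and $\gamma$ there are $c,C,T_0>0$ such that every $\gamma$-regular instance with $m$ resources and $T\ge T_0$ satisfies*
$$cN\le R\le \mathrm{FLU}-\sup_{\mathrm{ALG}}\mathbb E\,\mathrm{ALG}\le CN .$$

From now on, instances are $\gamma$-regular and $T$ is large. Implied constants depend only on $m$ and $\gamma$ unless stated otherwise.

Since $\sum_t\mu_t\le1$, at most $\min\{\sqrt n,2T/n\}$ intervals of length $n$ are active. Since $\mu_T\ge\gamma$, the interval of length $n$ containing $T$ is active whenever $n\ge\gamma^{-2}$. Therefore
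$$\log_2T-O(1)\le N=O(T^{1/3}). \tag{2}$$

For a given selection of requests, define
$$L_t(q)=\sum(v-q\cdot w)^+-V_t+q\cdot W_t .$$
This is the sum of $|v-q\cdot w|$ over those requests of period $t$ on which the selection disagrees with the rule "accept if and only if $v>q\cdot w$". In particular, $L_t(q)\ge0$.

**Lemma 1** *Every feasible selection, whether made online or in hindsight, satisfies*
$$\mathrm{FLU}-\mathbb E\sum_tV_t=\sum_t\mathbb EL_t(p_t)+\sum_t(p_t-p_{t+1})\cdot\mathbb EI_t. \tag{3}$$
*In particular, $\mathbb E\,\mathrm{OPT}\le\mathrm{FLU}$.*

*Proof* Substitute $W_t=k_t+I_{t-1}-I_t$ into $L_t(p_t)$, sum by parts and take expectations. □

For an online algorithm, let $\mathcal F_t$ be generated by its random seed and the data of the first $t$ periods. Put
$$X_t=I_t-S_t,\qquad \theta_t=r_t-\mathbb E[W_t\mid\mathcal F_{t-1}],\qquad \ell_t(q)=\mathbb E[L_t(q)\mid\mathcal F_{t-1}].$$
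The vector $X_t$ is the reserve held in excess of the fluid plan. Its increment $(k_t-\bar k_t)+r_t-W_t$ has conditional mean $\theta_t$.

**Lemma 2** *The following statements hold for every period $t$.*

*(a) $|\theta_t|^2=O(\ell_t(p_t))$.*

*(b) If $0<z\le\gamma$, $|\theta_t|\le\gamma z/2$ and $|q-p_t|\ge z$, then $\ell_t(q)\ge\gamma z^2/2$.*

*(c) For every $\theta$ with $|\theta|<\gamma^2$, there is a $q$ with $|q-p_t|\le|\theta|/\gamma$ and $d_t(q)=r_t-\theta$. Accepting exactly the requests with $v>q\cdot w$ gives $\ell_t(p_t)\le|\theta|^2/\gamma$.*

*(d) $r_t\ge\gamma^2\mathbf 1$, and $|d_t(q)-r_t|\le4|q-p_t|/\gamma$ whenever $|q-p_t|\le\gamma/2$.*

*Proof* The definitions give, for every $q$,
$$0\le\ell_t(q)=\ell_t(p_t)+B_t(q)-(q-p_t)\cdot\theta_t. \tag{4}$$

(a) We have $|\theta_t|\le\sqrt m$. Take $q=p_t+\kappa\theta_t$ with $\kappa=\gamma/(2\sqrt m)$. Then (4) and (R3) give $\ell_t(p_t)\ge\kappa|\theta_t|^2/2$.

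(b) Convexity and (R3) give $B_t(q)\ge\gamma z|q-p_t|$. Insert this into (4).

(c) Let $q$ minimize $B_t(q)-\theta\cdot(q-p_t)$ over the ball in (R3). The minimum is nonpositive, so $|q-p_t|\le|\theta|/\gamma<\gamma$. Hence the gradient $r_t-d_t(q)-\theta$ vanishes. The stated rule has $\ell_t(q)=0$ and $\theta_t=\theta$, so (4) yields the bound.

(d) Let $e_j$ be a unit coordinate vector. As $H_t$ is nonincreasing, $\gamma^3\le B_t(p_t+\gamma e_j)\le\gamma r^j_t$. For every $u$ with $|u|=|q-p_t|$, convexity gives $(r_t-d_t(q))\cdot u\le B_t(q+u)\le4|u|^2/\gamma$. □

## 3 A lower bound

It suffices to consider algorithms that come within $O(N)$ of the fluid value, because Sect. 4 shows that such algorithms exist.

**Theorem 2** *For every $\Lambda\ge1$ there are $c,T_0>0$, depending only on $\Lambda$, $m$ and $\gamma$, with the following property. On a $\gamma$-regular instance with $T\ge T_0$, every online algorithm with $\mathrm{FLU}-\mathbb E\,\mathrm{ALG}\le\Lambda N$ has regret at least $cN$.*

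Fix such an algorithm. In this section, constants may also depend on $\Lambda$. By (3) and Lemma 2(a),
$$\sum_t\mathbb E|\theta_t|^2=O(N),\qquad\sum_t(p_t-p_{t+1})\cdot\mathbb EI_t=O(N). \tag{5}$$

### 3.1 Test periods

We first find many stretches of nearly constant prices that are followed by a price drop. If a dyadic interval $Q$ does not contain period 1, let $Q^-$ be its left neighbor of the same length.

Call $Q$ *heavy* if $\mu(Q)^2|Q|\ge512$. Call $Q$ *good* if it is active, $Q^-$ exists, and $Q^-$ is not heavy. For a good $Q$ with $|Q|\ge2$, the periods in the first half of $Q^-$ are the *test periods* of $Q$.

**Lemma 3** *There are at least $N/15-O(1)$ good intervals. Each period is a test period of at most nine of them.*

*Proof* Let $G$ and $N_h$ be the numbers of good and heavy intervals. An active interval that is not good contains period 1 or has a heavy left neighbor. Hence
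$$N\le G+(J+1)+N_h. \tag{6}$$

The parent of a heavy interval is heavy, so the heavy intervals form a tree. Passing to the child of larger mass divides $\mu(Q)^2|Q|$ by at most 8. A heavy interval has length at least 512, so it contains at least four active intervals, counting itself. The leaves of the heavy tree are disjoint, and hence there are at most $N/4$ of them. Consequently, there are at most $N/4$ pairs of heavy siblings.

Split the heavy intervals of each length into maximal runs of consecutive intervals. The first interval of a run is good or contains period 1, so there are at most $G+J+1$ runs. Every interval of a run other than the first and the last has a heavy sibling. Thus $N_h\le2(G+J+1)+N/2$, and (6) gives
$$N\le6(G+J+1).$$

Now consider a length $n$ with $512\gamma^{-2}\le n\le T^{2/3}$. The interval of length $n$ containing $T$ is heavy. Its run has fewer than $\sqrt n\le T/n$ members, so it does not reach period 1 and begins with a good interval. Hence $G\ge\frac23J-O(1)$, and therefore $N\le15G+O(1)$.

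For the second claim, note that two good intervals $Q_1\ne Q_2$ with a common test period have different lengths, say $|Q_1|<|Q_2|$. Then $Q_1^-$ lies in the first half of $Q_2^-$, so $Q_1\subseteq Q_2^-$. This gives
$$1/|Q_1|\le\mu(Q_1)^2\le\mu(Q_2^-)^2<512/|Q_2|,$$
which leaves at most nine possible lengths. □

Next, we choose for each good interval a constraint that is tight in the fluid plan. Put $\theta_i=0$ for $i>T$.

**Lemma 4** *For each good $Q$, one can choose a period $\tau\in Q$ and a resource $j$ with $S^j_\tau=0$ and $\sum_{i\in Q,\,i<\tau}\mu_i\le|Q|^{-1/2}$ such that the numbers*
$$b(Q)=\mathbb EI^j_\tau+\sum_{i\in Q^-\cup Q}\mathbb E|\theta_i|$$
*satisfy $\sum_{Q\text{ good}}b(Q)|Q|^{-1/2}=O(N)$. Moreover, $\mathbb E(X^j_{t-1})^+\le b(Q)$ for every $t\in Q^-$.*

*Proof* List the pairs $(t,j)$ in order of nondecreasing $t$. Lay intervals of lengths $p^j_t-p^j_{t+1}$, open on the left, end to end on $(0,|p_1|_1]$. Let $(\tau(u),j(u))$ be the pair whose interval contains $u$. Definition 2 gives $S^{j(u)}_{\tau(u)}=0$, and (5) gives
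$$\int\mathbb EI^{j(u)}_{\tau(u)}\,du=O(N).$$

For a good $Q$, put
$$\delta_Q=|Q|^{-1/2},\qquad a_Q=\sum_{i<\min Q}\mu_i,\qquad E_Q=(a_Q+\delta_Q/2,\ a_Q+\delta_Q].$$
Since $\mu(Q)\ge\delta_Q$, every $u\in E_Q$ has $\tau(u)\in Q$, and the mass of $Q$ before $\tau(u)$ is at most $\delta_Q$. Choose the pair belonging to a point $u\in E_Q$ at which the integrand is smallest.

If $u\in E_Q\cap E_{Q'}$, then $Q$ and $Q'$ are nested, say $Q\subseteq Q'$. In that case $\delta_Q/2<u-a_Q\le u-a_{Q'}\le\delta_{Q'}$, so $|Q'|<4|Q|$. Each $u$ therefore lies in at most two of the sets $E_Q$, and it follows that $\sum_Q\delta_Q\mathbb EI^j_\tau=O(N)$.

Let $\alpha_i$ be the sum of $\delta_Q$ over the good $Q$ with $i\in Q^-\cup Q$. At most two intervals of each length contribute, so $\alpha_i$ is at most seven times its largest term. Hence
$$\sum_i\alpha_i^2\le49\sum_Q2|Q|\delta_Q^2\le98N .$$
The Cauchy–Schwarz inequality and (5) give $\sum_i\alpha_i\mathbb E|\theta_i|=O(N)$. This proves the bound on the sum.

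Finally, $X^j_\tau=I^j_\tau\ge0$ and $X^j_{t-1}=\mathbb E\big[X^j_\tau-\sum_{i=t}^\tau\theta^j_i\mid\mathcal F_{t-1}\big]$. This gives the last claim. □

### 3.2 Hindsight prices

Let $\Phi_t(y)$ be the best value obtainable in hindsight from periods $t+1,\dots,T$, starting with free capacity $y\ge0$, when requests may be packed fractionally. We have $\Phi_T=0$. For $t<T$, linear programming duality gives
$$\Phi_t(y)=\min_{q_{t+1}\ge\dots\ge q_T\ge0}\Big\{q_{t+1}\cdot y+\sum_{i>t}\Big(q_i\cdot k_i+\sum_{\text{period }i}(v-q_i\cdot w)^+\Big)\Big\}. \tag{7}$$
Here $q_i-q_{i+1}$, with $q_{T+1}=0$, is the multiplier of the capacity constraint of period $i$.

The function $\Phi_t$ is nondecreasing, concave and piecewise linear. Wherever it is differentiable, its gradient equals $q_{t+1}$ for every minimizer in (7). Let $U'$ be uniform on $[2,3]^m$ and independent of everything else. The *hindsight price*
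$$P_t=\nabla\Phi_t(I_{t-1}+\bar k_t+U')$$
is defined almost surely. It does not involve the data of period $t$.

**Lemma 5** $\displaystyle \mathbb E\,\mathrm{OPT}-\mathbb E\,\mathrm{ALG}\ge\gamma4^{-m}\sum_t\mathbb E\ell_t(P_t)-O(1)$.

*Proof* Let $U$ be uniform on $[1,5]^m$ and independent of everything else. Put
$$\rho_t=\Phi_{t-1}(I_{t-1}+U)-V_t-\Phi_t(I_t+U).$$
An offline solution may copy the algorithm in period $t$, so $\rho_t\ge0$. Moreover, $\sum_t\rho_t=\Phi_0(U)-\mathrm{ALG}$. Lemma 7 in the appendix therefore gives
$$\sum_t\mathbb E\rho_t\le\mathbb E\,\mathrm{OPT}-\mathbb E\,\mathrm{ALG}+O(1).$$

Condition on the data of all periods and on the random seed. Fix a request $(v,w)$ of period $t$. Put $g(q)=(v-q\cdot w)^+$ if the algorithm rejected it, and $g(q)=(q\cdot w-v)^+$ otherwise.

Reverse the decision on this request, and let $W'\in[0,1]^m$ be the resulting accepted weight. With the extra capacity $U$ this is feasible, since
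$$y'=I_{t-1}+k_t-W'+U\ge0 .$$
By concavity, $\Phi_t(I_t+U)\le\Phi_t(y')+\nabla\Phi_t(y')\cdot(W'-W_t)$ for almost every $U$. Using the reversed decision as a candidate in $\Phi_{t-1}(I_{t-1}+U)$, we obtain
$$\rho_t\ge g(\nabla\Phi_t(y')).$$

The point $y'$ is uniform on a cube of side 4. Since $k_t-\bar k_t-W'\in[-2,1]^m$, this cube contains $I_{t-1}+\bar k_t+[2,3]^m$. As $g\ge0$, it follows that
$$\mathbb E_U\rho_t\ge4^{-m}\,\mathbb E_{U'}g(P_t).$$

There are at most $1/\gamma$ requests, and their functions $g$ add up to $L_t$. Hence $\mathbb E\rho_t\ge\gamma4^{-m}\mathbb EL_t(P_t)$. Given $\mathcal F_{t-1}$, the price $P_t$ is independent of the data and decisions of period $t$. Thus $\mathbb EL_t(P_t)=\mathbb E\ell_t(P_t)$. □

### 3.3 Proof of Theorem 2

Let $A\ge1$ be a constant to be chosen below, and let $n_0$ be sufficiently large in terms of $A$. Fix a good interval $Q$ of length $n\ge n_0$, its pair $(\tau,j)$ from Lemma 4, and a test period $t$ of $Q$. Put $\delta=n^{-1/2}$ and $p'=p_t+A\delta\mathbf 1$. Consider the excess demand
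$$\Xi=\sum_{t<i\le\tau}\Big(D^j_i(p')-r^j_i-(k^j_i-\bar k^j_i)\Big).$$

*Step 1: A large excess demand has constant probability.* The sum has between $n/2$ and $2n$ independent terms, each in $[-2,2]$. For $t<i\le\tau$, we have $p'\ge p_i$ and
$$|p_t-p_i|_1\le\mu(Q^-)+\delta\le24\delta .$$
Thus $D^j_i(p_i)-D^j_i(p')$ lies in $[0,1]$, and its mean is $O(A\delta)$ by Lemma 2(d). It follows that $\mathbb E\Xi\ge-O(A\sqrt n)$. By (R4), it also follows that every term has variance at least $\gamma/2$ when $n_0$ is large.

By the Berry–Esseen theorem, the distribution function of a sum of independent, uniformly bounded variables with total variance $s^2$ is within $O(1/s)$ of the normal distribution function with the same mean and variance. Hence there is a constant $c_A>0$ such that, for $n_0$ large,
$$\Pr(\Xi>A\sqrt n+4)\ge c_A. \tag{8}$$

*Step 2: A large excess demand moves the hindsight price.* Suppose that $|P_t-p_t|<A\delta$. Consider (7) at the point
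$$y=I_{t-1}+\bar k_t+U'=X_{t-1}+S_t+r_t+U'.$$
All prices in a minimizer are at most $P_t\le p'$. By complementary slackness, an optimal packing contains in full every request with $v>p'\cdot w$. Its feasibility in period $\tau$ gives
$$\sum_{t<i\le\tau}\big(D^j_i(p')-k^j_i\big)\le y^j\le X^j_{t-1}+S^j_t+4 .$$
Since $S^j_\tau=0$, we have $S^j_t=\sum_{t<i\le\tau}(r^j_i-\bar k^j_i)$. The last inequality thus reads $\Xi\le X^j_{t-1}+4$. Consequently, $X^j_{t-1}\le A\sqrt n$ and $\Xi>A\sqrt n+4$ together imply $|P_t-p_t|\ge A\delta$.

*Step 3: Summation.* The variable $\Xi$ is independent of $\mathcal F_{t-1}$. Combine (8), Step 2 and Lemma 2(b) with $z=A\delta$. Writing $c'_A=c_A\gamma A^2/2$, we obtain
$$\begin{aligned}\mathbb E\ell_t(P_t)&\ge\frac{c'_A}{n}\Pr\Big(X^j_{t-1}\le A\sqrt n,\ |\theta_t|\le\frac{\gamma A\delta}2\Big)\\&\ge c'_A\Big(\frac1n-\frac{b(Q)}{An^{3/2}}-\frac{4\,\mathbb E|\theta_t|^2}{\gamma^2A^2}\Big).\end{aligned}$$
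The second line uses Markov's inequality and Lemma 4.

Sum over the $n/2$ test periods of $Q$ and over all good $Q$ of length at least $n_0$. Only $O(\sqrt{n_0})$ active intervals are shorter than $n_0$. Lemmas 3 and 4 and (5) give
$$9\sum_t\mathbb E\ell_t(P_t)\ge c'_A\Big(\frac N{30}-O\Big(\frac NA\Big)-O(\sqrt{n_0})\Big),$$
where the implied constants do not depend on $A$ or $n_0$.

Choose $A$ so that the middle term is at most $N/60$, and then fix $n_0$. By Lemma 5, the regret is at least $c'N-O(1)$ for a constant $c'>0$. By (2), this is at least $c'N/2$ for large $T$. □

## 4 A matching algorithm

The algorithm keeps a reserve whose size is the square root of a local time scale. We first define this scale.

### 4.1 Local time scales

For $0\le t\le T$, put
$$\lambda_t=\min_{Q\text{ active}}\big(|Q|+\operatorname{dist}(t,Q)\big).$$
The root is active for large $T$. Thus $\lambda_t$ is a positive integer, and $|\lambda_t-\lambda_{t-1}|\le1$.

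**Lemma 6** *We have $\sum_{t=0}^T1/\lambda_t=O(N)$ and $\sum_{t=1}^T\mu_t\sqrt{\lambda_t}=O(N)$.*

*Proof* Let $t\ge1$, and let $Q$ attain the minimum. Since $|Q|\le\lambda_t\le2^J$, there is a dyadic interval $Q'\supseteq Q$ with $\lambda_t\le|Q'|<2\lambda_t$. It is active, and $t$ lies in $Q'$ or in one of its two neighbors. Charge $1/\lambda_t\le2/|Q'|$ to $Q'$. Each active interval receives at most 6, which proves the first bound.

Periods $t$ for which $\{t\}$ is active have $\lambda_t=1$ and contribute at most 1 to the second sum. Every other period lies in an inactive interval $Q$ whose parent is active. There are at most $2N$ such intervals. On each of them $\lambda_t\le2|Q|$, so each contributes at most $\mu(Q)\sqrt{2|Q|}\le\sqrt2$. □

### 4.2 A reserve algorithm

Put $\eta=\gamma^2/(2\sqrt m)$ and $K=5/\eta$. The algorithm maintains an account $x\in\mathbb R^m$ of its reserve. It pushes small balances away from zero and draws large balances down. Capacity that is *written off* is removed from the account and ignored afterwards.

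> **Algorithm 1: Reserve algorithm**
>
> Set $x=0$. For $t=1,\dots,T$:
>
> 1. For each $j$ with $x^j\ge2$, set $\displaystyle\theta^j=\frac5{x^j+K}-\frac{x^j}{\lambda_{t-1}}$.
> 2. If $x\ge2\cdot\mathbf 1$, take $q$ with $d_t(q)=r_t-\theta$ from Lemma 2(c) and accept the requests with $v>q\cdot w$. Otherwise, call the period *closed* and reject all requests.
> 3. Add $(k_t-\bar k_t)+r_t-W_t$ to $x$.
> 4. If the period is closed, write off $r^j_t-\theta^j$ from each coordinate $j$ treated in Step 1.
> 5. For each $j$, write off $(x^j-\eta\lambda_t)^+$.

**Theorem 3** *On every $\gamma$-regular instance with $T$ sufficiently large, Algorithm 1 is feasible and satisfies $\mathrm{FLU}-\mathbb E\,\mathrm{ALG}=O(N)$.*

*Proof* Let $x_t$ be the account after period $t$.

*Feasibility.* Both terms in Step 1 lie in $[0,\eta]$, so $|\theta^j|\le\eta$. Hence Lemma 2(c) applies in Step 2. By Lemma 2(d), the amounts in Step 4 lie in $[0,2]$.

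At the end of each period, $X_t$ is the sum of the account and all amounts written off. In a period that is not closed, the account is nonnegative after Step 3. Therefore $I_t\ge X_t\ge0$. Rejecting everything is always feasible.

*Size of the reserve.* Fix a resource and omit its superscript. Write $x=x_{t-1}$, let $\tilde x$ be the balance just before Step 5, and let $z_t=\tilde x-x_t\ge0$. We have $|\tilde x-x|\le2$. Whether or not the period is closed,
$$\mathbb E[\tilde x-x\mid\mathcal F_{t-1}]=\begin{cases}\dfrac5{x+K}-\dfrac x{\lambda_{t-1}}&\text{if }x\ge2,\\[2mm] r_t\ge\gamma^2&\text{if }x<2.\end{cases} \tag{9}$$
It follows that
$$\mathbb E[(\tilde x^+)^2\mid\mathcal F_{t-1}]\le\Big(1-\frac2{\lambda_{t-1}}\Big)(x^+)^2+20 .$$
For $x\ge2$, this is obtained by expanding the square. For $x<2$, the left side is at most 16 and the right side is at least 16.

Put $y_t=\mathbb E(x_t^+)^2$. Since $(\tilde x^+)^2\ge(x_t^+)^2+2\eta\lambda_tz_t$, we get
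$$y_t+2\eta\lambda_t\mathbb Ez_t\le\Big(1-\frac2{\lambda_{t-1}}\Big)y_{t-1}+20. \tag{10}$$
If $y_{t-1}\le20\lambda_{t-1}$, the right side is at most $20\max\{1,\lambda_{t-1}-1\}\le20\lambda_t$. Induction therefore gives
$$y_t\le20\lambda_t. \tag{11}$$
Dividing (10) by $\lambda_t$ and using $\lambda_{t-1}-2\le\lambda_t$ gives
$$2\eta\,\mathbb Ez_t\le\frac{y_{t-1}}{\lambda_{t-1}}-\frac{y_t}{\lambda_t}+\frac{20}{\lambda_t}.$$
By Lemma 6, $\sum_t\mathbb Ez_t=O(N)$.

*Time spent near zero.* Let $\varphi(x)=\ln(1+x/K)$ for $x\ge0$ and $\varphi(x)=x/K$ for $x<0$. We claim that
$$\mathbb E[\varphi(\tilde x)-\varphi(x)\mid\mathcal F_{t-1}]\ge\frac1{(x^++K)^2}-\frac1{\lambda_{t-1}}. \tag{12}$$
For $x\ge2$, use (9) and the inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, with $u=(\tilde x-x)/(x+K)$. For $x<2$, note that $\varphi'$ is Lipschitz with constant $K^{-2}$. The left side is then at least $\gamma^2/(K+2)-2/K^2\ge1/K^2$, because $K\ge10/\gamma^2$.

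We also have $\varphi(x_t)\ge\varphi(\tilde x)-z_t$ and $\varphi(x_T)\le\ln(1+2T)=O(N)$. Summing (12) gives
$$\sum_t\mathbb E\,(x^+_{t-1}+K)^{-2}=O(N). \tag{13}$$
In a closed period, some resource has a balance below 2. By (13), the expected number of closed periods is $O(N)$. Hence the expected total amount written off in Steps 4 and 5 is $O(N)$.

*Total loss.* We bound the two sums in (3). A closed period has $L_t(p_t)\le1/\gamma$. In any other period, Lemma 2(c) gives
$$\ell_t(p_t)\le\frac1\gamma\sum_j\Big(\frac{25}{(x^j_{t-1}+K)^2}+\frac{(x^j_{t-1})^2}{\lambda_{t-1}^2}\Big).$$
By (11), (13) and Lemma 6, the first sum in (3) is $O(N)$.

In the second sum, Definition 2 allows us to replace $I_t$ by $X_t$. By (11) and Lemma 6, the account contributes at most $\sum_t\mu_t\sqrt{20\lambda_t}=O(N)$. Each unit written off contributes at most 1, because all prices are at most 1. □

*Proof of Theorem 1* The middle inequality is Lemma 1, and the last one is Theorem 3. In the infimum defining $R$, we may restrict attention to algorithms that are at least as good as Algorithm 1. Theorem 2 applies to all of them with the same $\Lambda$. □

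## 5 Particular supply schedules

### 5.1 A limited number of deliveries

A *delivery* is a period with $\bar k_t\ne0$. Static capacity is the case of one delivery.

**Corollary 1** *Let $T$ be large and $1\le M\le T^{1/3}/8$. Every $\gamma$-regular instance with at most $M$ deliveries has $R=O(M\log(T/M^3))$. This order is attained by a $\frac18$-regular instance with one resource and unit weights.*

*Proof* If $t<T$ and $\bar k_{t+1}=0$, then $S_t=S_{t+1}+r_{t+1}$ is positive in every coordinate, so $\mu_t=0$. Period 1 is a delivery, so at most $M$ of the $\mu_t$ are nonzero. Hence at most $\min\{\sqrt n,M,2T/n\}$ intervals of length $n$ are active. The lengths below $M^2$ and above $T/M$ contribute $O(M)$ in total. The other lengths contribute $O(M\log(T/M^3))$.

For the lower bound, let each period have one request of unit weight, with value uniform on $[0,1]$. Split the horizon into $M$ blocks whose lengths differ by at most one. At the start of block $i$, deliver $\kappa_i=\frac14+\frac i{4M}$ times its length.

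The fluid price on block $i$ is $1-\kappa_i$, and the instance is $\frac18$-regular. The price falls by at least $1/(4M)$ at the end of each block. For every dyadic length $n$ with $16M^2\le n\le\lfloor T/M\rfloor$, the block ends therefore lie in $M$ distinct active intervals. There are at least $\log_2(T/M^3)-6\ge\frac13\log_2(T/M^3)$ such lengths. Theorem 1 completes the proof. □

### 5.2 A fixed price curve

We now let $T$ grow while the shape of the price path stays fixed. Every nonincreasing curve $\pi:[0,1]\to[\frac14,\frac34]$ can occur: take the requests from the preceding proof and $k_t=1-\pi(t/T)$.

**Corollary 2** *Let $\pi:[0,1]\to\mathbb R^m_+$ be nonincreasing. Consider $\gamma$-regular instances with $p_t=\pi(t/T)$ as $T\to\infty$, and allow constants to depend on $\pi$.*

*(a) If $\pi$ takes finitely many values, then $R=\Theta(\log T)$. Otherwise, $R/\log T\to\infty$.*

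*(b) If $\pi'=0$ almost everywhere, then $R=o(T^{1/3})$. Otherwise, $R=\Theta(T^{1/3})$.*

*Proof* By Theorem 1, it suffices to estimate $N$. Put $f=|\pi|_1$. Identify $Q=\{a,\dots,b\}$, where $b<T$, with $[a/T,(b+1)/T]$. Then $\mu(Q)$ is the decrease of $f$ over $Q$.

(a) If $f$ takes finitely many values, then $O(1)$ intervals of each length are active, and (2) gives the claim.

Otherwise, fix any $M$. There are $M$ disjoint closed intervals in $(0,1)$ on each of which $f$ is not constant. Let $\varepsilon>0$ be smaller than the decreases of $f$ on these intervals, their mutual distances, and their distances from 0 and 1. For each length $n$ with $(2T/\varepsilon)^{2/3}\le n\le\varepsilon T$, each of them meets a dyadic interval of mass at least $\varepsilon n/(2T)$. These $M$ dyadic intervals are distinct and active. Hence $\liminf N/\log_2T\ge M/3$, and $M$ was arbitrary.

(b) Suppose that $f'$ does not vanish almost everywhere. Then, for some $\varepsilon>0$, the set $\{f'\le-\varepsilon\}$ has measure at least $\varepsilon$. Let $n$ be the least power of two above $(2T/\varepsilon^2)^{2/3}$. In at least $(\varepsilon/2-o(1))T/n$ intervals of length $n$, this set has density at least $\varepsilon/2$. These intervals have mass at least $\varepsilon^2n/(2T)$ and are active. Together with (2), this gives $N=\Theta(T^{1/3})$.

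Now suppose that $f'=0$ almost everywhere, and fix $0<\varepsilon<1$. By Vitali's covering theorem, there are finitely many disjoint intervals of total length at least $1-\varepsilon$ on which $f$ decreases by at most $\varepsilon$ in total. Hence at most $\varepsilon\sqrt n+\varepsilon T/n+O_\varepsilon(1)$ intervals of length $n$ are active.

Use this bound for $(\varepsilon T)^{2/3}\le n\le(T/\varepsilon)^{2/3}$, and use $\min\{\sqrt n,2T/n\}$ for the other lengths. This gives $N=O(\varepsilon^{1/3}T^{1/3})+O_\varepsilon(1)$, and $\varepsilon$ was arbitrary. □

## 6 Extension to an unknown horizon

Thielen et al. (2016) observe that most of their deterministic algorithms do not need to know $T$. We now determine what this knowledge is worth in the stochastic setting.

Call an instance *stationary* if its periods are identically distributed. This includes constant increments with identically distributed requests. In a stationary instance, averaging the prices over time does not increase the left side of (1). A stationary regular instance therefore has a constant fluid price $p$.

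Suppose that the process may be stopped without warning after some period $h\le T$. Let $R_h(\mathrm{ALG})\ge0$ be the regret of an algorithm on the first $h$ periods, measured against the hindsight optimum for those periods.

**Theorem 4** *Consider a stationary $\gamma$-regular instance with $T$ sufficiently large.*

*(a) Let $\nu$ be a probability distribution on $\{1,\dots,T\}$ with $\nu_T\ge\gamma$. Let $N(\nu)$ be the number of dyadic intervals with $\nu(Q)^2|Q|\ge1$. Then*
$$\inf_{\mathrm{ALG}}\sum_h\nu_hR_h(\mathrm{ALG})=\Theta(N(\nu)).$$

*(b) For every integer $1\le\Delta\le T$,*
$$\inf_{\mathrm{ALG}}\ \max_{T-\Delta<h\le T}R_h(\mathrm{ALG})=\Theta(\log T+\Delta^{1/3}).$$

*Proof* (a) Multiply all values in period $t$ by $a_t=\sum_{h\ge t}\nu_h\in[\gamma,1]$. The new instance has fluid prices $a_tp$ and is $\gamma^2$-regular. Its price drops are $\mu_t=|p|_1\nu_t$.

The value of a selection in the new instance is the $\nu$-average of its original values up to period $h$. Hence the $\nu$-average of the expected hindsight optima is at least $\mathbb E\,\mathrm{OPT}$ of the new instance. By Lemma 1, it is at most $\sum_h\nu_hh\,(H_1(p)+p\cdot\bar k_1)$, which is the fluid value of the new instance. Theorem 1 shows that the infimum is $\Theta(N)$, where $N$ refers to the new instance.

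Clearly $N\le N(\nu)$. If $Q$ is counted by $N(\nu)$, then its ancestor $\lceil2\log_2(1/\gamma)\rceil$ levels higher is active, where we take the root if there is no such ancestor. Thus $N(\nu)=O(N)$.

(b) For the lower bound, let $\nu$ put mass $1/2$ on $T$ and spread the remaining mass uniformly over the last $\Delta$ periods. Then $N(\nu)\ge\log_2T-O(1)$. Every dyadic interval of length at least $(2\Delta)^{2/3}$ inside this window is counted as well. Hence $N(\nu)=\Omega(\log T+\Delta^{1/3})$, and (a) applies.

For the upper bound, let $\nu$ be any distribution on the window. Let $\nu'$ be the average of $\nu$ and the point mass at $T$. At most $\min\{\sqrt n,\Delta/n+2\}$ intervals of length $n$ are counted by $N(\nu')$, so $N(\nu')=O(\log T+\Delta^{1/3})$. Since $\nu\le2\nu'$, part (a) provides an algorithm whose $\nu$-average regret is at most of this order. The vectors $(R_h)_h$ achievable by randomized algorithms form a bounded convex set. The minimax theorem therefore yields one algorithm with this guarantee for all horizons in the window. □

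## 7 Conclusion and future research

For regular instances with known distributions, the order of the optimal regret can be read off the fluid prices. Each dyadic interval $Q$ over which they fall by $|Q|^{-1/2}$ costs a constant on average. A reserve adapted to these intervals attains this bound.

Our assumptions exclude finitely many request types and price vectors that tend to zero. A formula for such instances would presumably have to weight the intervals. We have not tried to optimize the dependence of the constants on $m$ and $\gamma$. It also remains to determine how the formula changes when the request distributions, or the future supply, have to be learned.

## Appendix: Extra capacity and fractional packing

The following bound was used in Lemma 5.

**Lemma 7** $\mathbb E\Phi_0(5\cdot\mathbf 1)\le\mathbb E\,\mathrm{OPT}+O(1)$.

*Proof* Put $C_u=k_1+\dots+k_u$. Let $t_0\le T$ be the last period $u$ in which $C_u\ge(\gamma^2u/2+m)\mathbf 1$ fails, with $t_0=0$ if there is none. By Definition 2 and Lemma 2(d), $\mathbb EC_u\ge\gamma^2u\mathbf 1$. By Hoeffding's inequality, the probability of failure decays exponentially in $u$. Hence $\mathbb Et_0=O(1)$.

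Fix a realization. Let $\Psi(y)$ be the fractional optimum that uses only requests after period $t_0$, subject to
$$\sum_{t_0<i\le u}W_i\le C_u+y\qquad\text{for all }u>t_0 .$$
Then $\Phi_0(5\cdot\mathbf 1)\le t_0/\gamma+\Psi(5\cdot\mathbf 1)$. It remains to show that $\Psi(5\cdot\mathbf 1)\le\mathrm{OPT}+O(1)$, and we may assume $t_0<T$.

Take an optimal solution for $y=-m\mathbf 1$ and optimal dual prices $q_{t_0+1}\ge\dots\ge q_T\ge q_{T+1}=0$. We claim that all their coordinates are at most $2\gamma^{-3}$. Otherwise, fix a resource $j$ violating this bound, and let $u$ be the last period with $q^j_u>2\gamma^{-3}$. The constraint for $u$ and $j$ then has a positive multiplier and is tight. However, every request packed up to period $u$ satisfies $w^j\le v/q^j_u$. These requests use less than $\gamma^2u/2\le C^j_u-m$ of resource $j$, a contradiction.

By weak duality, the claim implies $\Psi(5\cdot\mathbf 1)\le\Psi(-m\mathbf 1)+O(1)$.

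We now round the optimal solution. Scan its fractionally packed requests in order of arrival. Whenever $m+1$ scanned requests are fractional, their weight vectors are linearly dependent. Change their packed fractions along this dependence until one of them reaches 0 or 1. This preserves the total weight of the scanned requests. At the end, round the remaining fractions down.

Immediately after any prefix has been scanned, its total weight is unchanged, and at most $m$ of its members can change later. Hence the change $\xi_u$ in cumulative weight up to period $u$ satisfies $-m\mathbf 1\le\xi_u\le m\mathbf 1$. The rounded solution is therefore feasible for the original problem.

By complementary slackness, each fractionally packed request of period $i$ has $v=q_i\cdot w$. Summation by parts shows that rounding changes the value by
$$\sum_{u>t_0}(q_u-q_{u+1})\cdot\xi_u\ge-m|q_{t_0+1}|_1\ge-2m^2\gamma^{-3}.$$
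Thus $\Psi(-m\mathbf 1)\le\mathrm{OPT}+O(1)$. □

## References

Arlotto A, Gurvich I (2019) Uniformly bounded regret in the multisecretary problem. Stoch Syst 9(3):231–260

Bárány I, Grinberg VS (1981) On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl 41:1–9

Besbes O, Kanoria Y, Kumar A (2022) Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078

Birman MS, Solomyak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat Sb 73(115):331–355

Bray RL (2025) Logarithmic regret in multisecretary and online linear programs with continuous valuations. Oper Res

Chatterjee S, Guntuboyina A, Sen B (2015) On risk bounds in isotonic and other shape restricted regression problems. Ann Stat 43(4):1774–1800

Chen Y, Zhou Y, Mo B, Ying J, Ruan Y, Ye Z (2026) Online linear programming with replenishment. arXiv:2601.14629

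Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. Oper Res 66(2):409–425

Li X, Ye Y (2022) Online linear programming: dual convergence, new algorithms, and regret bounds. Oper Res 70(5):2948–2966

Lueker GS (1998) Average-case analysis of off-line and on-line knapsack problems. J Algorithms 29(2):277–305

Marchetti-Spaccamela A, Vercellis C (1995) Stochastic on-line knapsack problems. Math Program 68:73–104

Thielen C, Tiedemann M, Westphal S (2016) The online knapsack problem with incremental capacity. Math Meth Oper Res 83:207–242

Vera A, Banerjee S (2021) The Bayesian prophet: a low-regret framework for online decision making. Manag Sci 67(3):1368–1391

Zhang J (2026) Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150
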